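# A SHARP COMPARISON OF RESTARTED FOM(k) WITH THE IDEAL GMRES(k) BOUND FOR SECTORIAL MATRICES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $B$ be a real preconditioned matrix with condition number $\kappa$ and field of values in the sector $|\arg z|\le\theta$. For $0<\theta<\pi/4$, we prove that restarted FOM(k) converges at the rate which the ideal GMRES bound guarantees for GMRES(k), up to a factor $O((2+\log\kappa)^{2\theta/\pi})$ in the exponent. The constant depends only on $\theta$, and this order is attained. No logarithm is needed if $B$ is normal, or if the field-of-values polynomial bound replaces the ideal one. The general estimate extends to flexible FOM(k), compared with the corresponding bound for FGMRES(k), when the inner tolerance is a small multiple of $(k\kappa)^{-1/2}$. With an under-relaxed update, a slightly weaker form holds for every $\theta<\pi/2$.

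*Mathematics Subject Classification:* 65F10, 15A60.
*Key words and phrases:* restarted FOM, flexible preconditioning, ideal GMRES, field of values, Kato square root problem.

## 1. Introduction

FOM [12] and GMRES [14] draw their iterates from the same Krylov subspace, the first by a Galerkin condition and the second by minimizing the residual. Following Saad's flexible GMRES [13], Yun [18] introduced the flexible restarted method FFOM(k). He proved convergence when every inner solve with the system matrix has relative residual below about $0.2477$, and concluded from experiments that FFOM(k) can replace FGMRES(k). We ask how much this replacement can cost.

Within one cycle the two methods are closely related. Brown [1] expressed the residual norms of one through those of the other. Chen and Meurant [2] showed that the best FOM residual up to step $k$ is within $\sqrt{k+1}$ of the $k$-th GMRES residual. These relations do not survive a restart, because the methods then continue from different vectors. Restarted FOM can follow any finite residual curve in its initial iterations [15], and it can diverge for a normal matrix with field of values in the right half-plane [4].

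For flexible methods, Güttel and Nyman [6] found that $1/2$ is the sharp inner tolerance in Yun's setting without restarts. In [7] they obtained an Elman-type bound for FGMRES when the inner solves approximate a fixed preconditioner. We use their model of inner solves.

Our benchmark is the ideal GMRES value [5],
$$\psi_k(B)=\min_{p\in\mathcal P_k}\|p(B)\|,$$
where $\mathcal P_k$ consists of the complex polynomials of degree at most $k$ with $p(0)=1$. Every cycle of GMRES(k) multiplies the residual norm by at most $\psi_k(B)$. The usual eigenvalue, pseudospectral and field-of-values estimates are all upper bounds for this number. For symmetric positive definite $B$, energy minimization gives FOM(k) the same rate. We know of no earlier comparison of this kind for nonsymmetric matrices.

Theorem 3.6 shows that if $B$ is real with field of values in $|\arg z|\le\theta<\pi/4$, then after $m$ cycles of FOM(k)
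$$\|r^{(m)}\|\le K\kappa\,\psi_k(B)^{cm/\Lambda}\,\|r^{(0)}\|,\qquad \Lambda=(2+\log\kappa)^{2\theta/\pi}.$$
Here $K,c>0$ depend only on $\theta$. The theorem also covers sufficiently accurate variable preconditioning and, in a weaker form with under-relaxation, all angles below $\pi/2$.

Theorem 4.2 shows that the order of $\Lambda$ cannot be lowered. For any positive angle there are matrices on which GMRES(k) gains a prescribed number of digits per cycle, while FOM(k), from a suitable start, needs at least a constant times $\Lambda$ cycles per digit. The loss has the same source as the failure of Kato's square root conjecture for general sectorial operators [9, 11].

All systems $Ax=b$ are real and nonsingular, and arithmetic is exact. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean inner product and norm, and put
$$\kappa(T)=\|T\|\|T^{-1}\|,\qquad W(T)=\{u^*Tu:u\in\mathbb C^n,\ \|u\|=1\},\qquad E_k(T)=\min_{p\in\mathcal P_k}\max_{W(T)}|p|.$$
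For $0<\theta<\pi/2$, let $\Sigma_\theta=\{z\ne0:|\arg z|\le\theta\}$. A real or complex matrix $T$ is *$\theta$-sectorial* if $W(T)\subset\Sigma_\theta$. Then $S(T)=(T+T^*)/2$ is positive definite. Its least eigenvalue is denoted by $\alpha(T)$, and $\|u\|_T=(u^*S(T)u)^{1/2}$.

## 2. A relaxed FFOM(k) algorithm

Fix a real nonsingular reference preconditioner $M$, a tolerance $\varepsilon\ge0$ and a parameter $0<\omega\le1$. Put $B=AM^{-1}$ and $\kappa=\kappa(B)$.

ALGORITHM 2.1: relaxed FFOM(k)

1. Given $x_0$, set $r=b-Ax_0$, $\beta=\|r\|$ and $v_1=r/\beta$.
2. For $j=1,\dots,k$, choose any real $z_j$ with $\|Mz_j-v_j\|\le\varepsilon$. Orthonormalize $Az_j$ against $v_1,\dots,v_j$, so that $Az_j=\sum_{i\le j+1}h_{ij}v_i$.
3. With $Z_k=[z_1,\dots,z_k]$ and $H_k=(h_{ij})_{i,j\le k}$, replace $x_0$ by $x_0+\omega Z_kH_k^{-1}\beta e_1$ and return to step 1.

The choice $\omega=1$ gives FFOM(k). If also $\varepsilon=0$, it gives FOM(k) for $B$. The residual after $m$ cycles is $r^{(m)}$. If some $h_{j+1,j}=0$ and $H_j$ is nonsingular, the unrelaxed update at step $j$ solves the system. We then stop and regard all later residuals as zero.

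As in the theory of inexact Krylov methods [17], a cycle is an exact Arnoldi process for a perturbed matrix. Indeed, let $G=\sum_j(Mz_j-v_j)v_j^T$ and $C=B(I+G)$. Then $Cv_j=Az_j$, and $C$ belongs to
$$\mathcal B=\{B(I+G):G\in\mathbb R^{n\times n},\ \|G\|\le\varepsilon\sqrt k\}.$$
The matrix $C$ changes from cycle to cycle. A cycle of FGMRES(k) therefore multiplies the residual norm by at most $\sup_{C\in\mathcal B}\psi_k(C)$. This is our benchmark in the flexible case.

Suppose that $C$ is sectorial, and let $V_j=[v_1,\dots,v_j]$. Every $H_j=V_j^TCV_j$ is sectorial, so no breakdown occurs. With $P(z)=\det(I-zH_k^{-1})$, the residual at the end of the cycle is
$$r^+=(1-\omega)r+\omega P(C)r. \tag{1}$$

Let $\mathcal K=\langle r,Cr,\dots,C^{k-1}r\rangle$, and let $z$ be real with $C-zI$ sectorial. The FOM approximation to $(C-zI)^{-1}r$ is the unique $y\in\mathcal K$ whose residual is orthogonal to $\mathcal K$. It satisfies the collinearity relation [16]
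$$r-(C-zI)y=P(C)r/P(z), \tag{2}$$
because the right side lies in $r+(C-zI)\mathcal K$ and is orthogonal to $\mathcal K$.

We shall use some elementary facts about a $\theta$-sectorial matrix $T$. Its inverse, adjoint, principal submatrices and Schur complements are $\theta$-sectorial, as is every matrix congruent to it. The matrix $S(T)^{-1/2}TS(T)^{-1/2}$ is $I$ plus a skew-Hermitian matrix of norm at most $\tan\theta$. Hence
$$|v^*Tu|\le\sec\theta\,\|u\|_T\|v\|_T. \tag{3}$$
It follows that
$$\max\{\|Tu\|,\|T^*u\|\}\le\sec\theta\,\|T\|^{1/2}\|u\|_T,\qquad \cos^2\theta\le\alpha(T)\|T^{-1}\|\le1. \tag{4}$$
The lower bound on $\alpha(T)$ is the first inequality applied to $T^{-1}$.

## 3. Convergence analysis

By (2), one run of the algorithm can be viewed as a run on any shifted system. We follow two shifts at once. For a small shift $C-sI$, the Euclidean error does not increase. For a suitable shift $C+tI$, the ideal GMRES polynomial forces a fixed contraction. A weighted product of two norms then makes the unknown factors $P(s)$ and $P(-t)$ compensate each other.

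In this section $X\lesssim Y$ means $X\le KY$ with $K$ depending only on $\theta$ and $\omega$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$.

The first lemma extends a positivity property of conjugate gradients [8]. The determinant estimate in its proof is a rank-one relative of the inequalities of Li and Sze [10].

LEMMA 3.1. *Let $T$ be real and $\theta$-sectorial, let $r\neq0$ be real, and put $x=T^{-1}r$. The $k$-step FOM approximation $y$ to $x$ satisfies*
$$(x,y)\ge\cos^2\theta\,\|y\|^2,\qquad (x,y)\ge\cos^2\theta\,\frac{(x,r)}{\|r\|}\,\|y\|.$$

*Proof.* Continue the Arnoldi process until it terminates, at step $d$. We may assume $k\le d$. Let $H$ be the resulting $d\times d$ Hessenberg matrix. Let $\Delta(a,b)>0$ be its principal minor on the indices $a,\dots,b$, with empty minors equal to $1$. For $1\le a\le i+1$ and $1\le i\le k$, put
$$R(a,i)=\frac{\Delta(i+1,k)\,\Delta(a,d)}{\Delta(a,k)\,\Delta(i+1,d)}.$$

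We claim that $R=R(a,i)\le\sec^2\theta$. Assume $R\ne1$, so that $a\le i$ and $k<d$. In the principal submatrix on $a,\dots,d$, eliminate the indices $i+1,\dots,k$. Partition the Schur complement $Y$ according to $\{a,\dots,i\}$ and $\{k+1,\dots,d\}$. Then
$$R=\frac{\det Y}{\det Y_{11}\det Y_{22}}=\det\bigl(I-Y_{22}^{-1}Y_{21}Y_{11}^{-1}Y_{12}\bigr).$$
Since $H$ is Hessenberg, only the first row of $Y_{21}$ can be nonzero. The last matrix is thus a rank-one perturbation of $I$, and $R$ is one of its eigenvalues. Let $w$ be a corresponding real eigenvector.

Set $u=(-Y_{11}^{-1}Y_{12}w,\,w)$ and $u_0=(0,w)$. Then $Yu=(0,RY_{22}w)$, so
$$\|u\|_Y^2=u_0^TYu=R\,\|u_0\|_Y^2.$$
By (3), the first equality gives $\|u\|_Y\le\sec\theta\,\|u_0\|_Y$. This proves the claim.

Let $x_i,y_i$ be the coordinates of $x,y$ in the Arnoldi basis. Cramer's rule gives
$$x_i=(-1)^{i-1}\|r\|\,h_{21}\cdots h_{i,i-1}\,\frac{\Delta(i+1,d)}{\Delta(1,d)}.$$
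The same formula with $k$ in place of $d$ gives $y_i$ for $i\le k$. Thus
$$y_i/x_i=R(1,i)=R(2,i)\,y_1/x_1,$$
and so $x_iy_i\ge\cos^2\theta\max\{1,x_1/y_1\}\,y_i^2$. Sum over $i\le k$, and use $x_1=(x,r)/\|r\|$ and $0<y_1\le\|y\|$. □

The next lemma produces the factor $\Lambda$. Its proof adapts Kato's argument for fractional powers [9], with a sector in place of a half-plane.

LEMMA 3.2. *If $T$ is $\theta$-sectorial, then for every polynomial $p$ and vector $u$,*
$$\|p(T)u\|_T\lesssim(2+\log\kappa(T))^{2\theta/\pi}\,\|p(T)\|\,\|u\|_T.$$

*Proof.* For $0<\sigma<1$, the formula
$$T^{-\sigma}=\frac{\sin\pi\sigma}{\pi}\int_0^\infty t^{-\sigma}(T+tI)^{-1}\,dt$$
shows that $T^{-\sigma}$ is $\theta$-sectorial and that $\|T^{-\sigma}\|\le\alpha(T)^{-\sigma}$. The same applies to $T^{-1}$ and to the adjoints.

Consider the entire function $F(\zeta)=(T^*)^\zeta T^{-\zeta}$. Fix a unit vector $v$ and put $w=T^{-\zeta}v$. Then
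$$v^*F(\zeta)v=w^*(T^*)^{2\operatorname{Re}\zeta}w\in\Sigma_\theta\qquad(|\operatorname{Re}\zeta|\le\tfrac12).$$
Hence $(v^*F(\zeta)v)^{\pi/(2\theta)}$ is holomorphic in the open strip, has nonnegative real part, and equals $1$ at $0$. The map $\zeta\mapsto\tan(\pi\zeta/2)$ takes the strip conformally onto the unit disc. For $\zeta=\frac12-\eta$ with $0<\eta\le\frac12$, the Schwarz lemma therefore gives
$$|v^*F(\zeta)v|^{\pi/(2\theta)}\le\frac{1+\tan(\pi\zeta/2)}{1-\tan(\pi\zeta/2)}=\cot\frac{\pi\eta}{2}\le\frac1\eta.$$
The norm is at most twice the numerical radius, so $\|F(\frac12-\eta)\|\le2\eta^{-2\theta/\pi}$.

Let $F=F(\frac12)=(T^*)^\eta F(\frac12-\eta)T^{-\eta}$, and choose $\eta=1/(2+\log\kappa(T))$. By (4),
$$\|F\|\le2\bigl(\kappa(T)\sec^4\theta\bigr)^{\eta}\,\eta^{-2\theta/\pi}\lesssim\eta^{-2\theta/\pi}.$$
Interchanging $T$ and $T^*$ gives the same bound for $\|F^{-1}\|$.

Finally, $F$ is $\theta$-sectorial and $\|u\|_T=\|T^{1/2}u\|_F$. Since $p(T)$ commutes with $T^{1/2}$, (4) yields
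$$\|p(T)u\|_T^2\le\|F\|\,\|p(T)\|^2\|T^{1/2}u\|^2\le\sec^2\theta\,\|F\|\|F^{-1}\|\,\|p(T)\|^2\|u\|_T^2. \qquad\square$$

LEMMA 3.3. *For every $p\in\mathcal P_k$ there is $\tilde p\in\mathcal P_k$ such that, for every complex $\theta$-sectorial matrix $T$ of any order and every $t\ge0$,*
$$\|\tilde p(T)\|\le\|p(T)\|,\qquad |\tilde p(-t)|\ge1+\frac{t\cos^4\theta}{2\alpha(T)}\bigl(1-\|p(T)\|\bigr).$$

*Proof.* Write $p$ as a product of factors $1-wz$. For $u\ne0$, put $v=Tu$ and $\zeta=v^*T^{-1}v/\|v\|^2\in\Sigma_\theta$. Then
$$\|(I-wT)u\|^2=\|u-\zeta v\|^2+|\zeta-w|^2\|v\|^2.$$
This does not increase when $w$ is replaced by its nearest point in the closed convex set $\Sigma_\theta\cup\{0\}$. Making this replacement in each factor gives $\tilde p(z)=\prod_j(1-w_jz)$ and proves the first inequality.

Put $\tau_j=|w_j|\sec\theta\le\sec^2\theta\operatorname{Re}w_j$. Expanding squares shows that $\|(I-w_jT)u\|\le\|(I+\tau_jT)u\|$. Thus $T_j=(I-w_jT)(I+\tau_jT)^{-1}$ is a contraction, and so is $(I+\tau_jT)^{-1}$. Consequently
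$$\Bigl\|\prod_jT_j\Bigr\|\le\|p(T)\|,\qquad\|(I-T_j)u\|\le2\tau_j\|Tu\|.$$
By (4), there is a unit vector $u$ with $\|Tu\|\le\alpha(T)\sec^2\theta$. Telescoping gives
$$1-\|p(T)\|\le\Bigl\|u-\prod_jT_ju\Bigr\|\le2\alpha(T)\sec^4\theta\sum_j\operatorname{Re}w_j.$$
Since $|\tilde p(-t)|\ge1+t\sum_j\operatorname{Re}w_j$, the second inequality follows. □

We now impose the following hypothesis.

**(H)** *Every matrix in $\mathcal B$ is $\theta$-sectorial, $0<\omega\le1$, $\omega<2\cos^2\theta$, and*
$$\varepsilon\sqrt{k\kappa}\le\tfrac1{48}\cos^2\theta\,(2\cos^2\theta-\omega).$$

For $\omega=1$ and $\varepsilon=0$, this only says that $B$ is $\theta$-sectorial with $\theta<\pi/4$.

Put $\alpha=\alpha(B)$, $L=\|B\|\sec^2\theta$ and $\delta=\varepsilon\sqrt{kL/\alpha}$. For $C=B(I+G)\in\mathcal B$, (4) gives
$$\|G\|\le\delta\le\frac{2\cos^2\theta-\omega}{48}<\frac14,\qquad |u^*BGu|\le\delta\|u\|_B^2,\qquad\|BGu\|\le\delta\sqrt L\,\|u\|_B. \tag{5}$$
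In particular, $\frac34S(B)\preceq S(C)\preceq\frac54S(B)$. The middle estimate also shows how to verify the first condition in (H): it holds if $B$ is $\theta_0$-sectorial and $\delta\le\sin(\theta-\theta_0)$.

Define $\theta'\in(\theta,\pi/2)$ and $s>0$ by
$$2\cos^2\theta'=\frac{2\cos^2\theta+\omega}{2},\qquad s=\frac\alpha4\Bigl(1-\frac{\tan\theta}{\tan\theta'}\Bigr).$$
Since $\alpha(C)\ge3\alpha/4$, the matrix $C-sI$ is $\theta'$-sectorial.

Let $\sigma=\operatorname{tr}H_k^{-1}>0$. Each eigenvalue $\zeta$ of $H_k^{-1}$ has $1/\zeta\in W(C)$. Hence $s|\zeta|^2\le\operatorname{Re}\zeta$, which gives $|1-s\zeta|^2\le1-s\operatorname{Re}\zeta$. Also $|\zeta|\le\sec\theta\operatorname{Re}\zeta$. The real polynomial $P$ has no zero in $(-\infty,s]$, so
$$0<P(s)\le e^{-s\sigma/2},\qquad 0<P(-t)\le e^{t\sigma\sec\theta}\quad(t\ge0). \tag{6}$$

LEMMA 3.4. *Assume (H), and let $\nu(r)=\|(B-sI)^{-1}r\|$. In every cycle,*
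$$\nu(r^+)\le\bigl(1-\omega+\omega P(s)\bigr)\,\nu(r).$$

*Proof.* Put $Q=1-\omega+\omega P(s)$ and $\omega'=\omega P(s)/Q\in(0,\omega]$. Let $x=(C-sI)^{-1}r$, and let $y$ be its FOM approximation. By (1) and (2),
$$r^+=Q\,(C-sI)(x-\omega'y).$$

Write $(B-sI)^{-1}(C-sI)=I+G_s$, where $G_s=(B-sI)^{-1}BG$. Then $\|G_s\|\le\frac43\|G\|$. Hence $R=(I+G_s)^T(I+G_s)$ satisfies $\|R-I\|\le4\|G\|\le4\delta\sqrt{\alpha/L}$. We have
$$\nu(r)^2-\nu(r^+)^2/Q^2=\omega'\,(2x-\omega'y,\,Ry),$$
and it remains to show that this is nonnegative.

By (4) and (5), $(x,r)\ge\frac12\|x\|_B^2$ and $\|r\|\le\frac32\sqrt L\,\|x\|_B$. So $(x,r)/\|r\|\ge\frac13\sqrt{\alpha/L}\,\|x\|$. Both parts of Lemma 3.1, applied to $C-sI$, give
$$(2x-\omega'y,\,y)\ge(2-\omega\sec^2\theta')(x,y)\ge\frac{2\cos^2\theta-\omega}{6}\sqrt{\frac\alpha L}\,\|x\|\|y\|\ge8\delta\sqrt{\frac\alpha L}\,\|x\|\|y\|.$$
In particular $\|x-\omega'y\|\le\|x\|$, whence $\|2x-\omega'y\|\le2\|x\|$. Therefore
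$$|(2x-\omega'y,\,(R-I)y)|\le8\delta\sqrt{\alpha/L}\,\|x\|\|y\|,$$
and the required inequality follows. □

The remaining estimates hold for each of three choices of a benchmark $\Psi$ and a loss factor $\Lambda$.

| Case | $\Psi$ | $\Lambda$ | Further assumption |
|---|---|---|---|
| (a) | $\sup_{C\in\mathcal B}\psi_k(C)$ | $(2+\log\kappa)^{2\theta/\pi}$ | none |
| (b) | $\psi_k(B)$ | $1$ | $B$ normal, $\varepsilon=0$ |
| (c) | $\sup_{C\in\mathcal B}E_k(C)$ | $1$ | none |

In each case $\Psi<1$, as one sees from $p(z)=1-wz$ with a small $w>0$.

LEMMA 3.5. *Assume (H). Put $\nu_t(r)=\|(S(B)+tI)^{-1/2}r\|$ in cases (a) and (b), and $\nu_t(r)=\|(B+tI)^{-1}r\|$ in case (c). For $t\ge\alpha$, in every cycle,*
$$\nu_t(P(C)r)\lesssim\min\Bigl\{\frac{\Lambda\Psi\alpha}{(1-\Psi)t}\,P(-t),\ \frac t\alpha\Bigr\}\,\nu_t(r).$$

*Proof.* First let $t\ge0$ be arbitrary. Put $C_t=C+tI$ and $x=C_t^{-1}r$, and let $y$ be the FOM approximation to $x$. By (2), $P(C)r=P(-t)\,C_t(x-y)$. For $p\in\mathcal P_k$ with $p(-t)\ne0$, write
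$$\hat p(z)=p(z)/p(-t)=1-(z+t)q(z),\qquad\deg q<k.$$
Then $\hat p(C)x=x-q(C)r$.

*Cases (a) and (b).* The vectors $x-y$ and $\hat p(C)x$ differ by an element of the complex span of $\mathcal K$, which is orthogonal to $C_t(x-y)$. Thus (3) gives Céa's estimate
$$\|x-y\|_{C_t}\le\sec\theta\,\|\hat p(C)x\|_{C_t}.$$
By (3) and (5), $\nu_t(C_tw)\asymp\|w\|_{C_t}$ for all $w$. Let $[p]$ denote the operator norm of $p(C)$ with respect to $\|\cdot\|_{C_t}$.

*Case (c).* Since $q(C)r=V_kq(H_k)\beta e_1$, we have
$$x-y=\hat p(C)x-V_k\hat p(H_k)V_k^Ty.$$
Here $W(H_k)\subset W(C)$, and $\|y\|\le\sec^2\theta\,\|x\|$ by Lemma 3.1. The Crouzeix–Palencia theorem [3] states that $\|f(T)\|\le(1+\sqrt2)\max_{W(T)}|f|$ for every square matrix $T$ and polynomial $f$. Hence $\|x-y\|\lesssim\max_{W(C)}|\hat p|\,\|x\|$. Also $\nu_t(C_tw)\asymp\|w\|$, because $\|(B+tI)^{-1}BG\|\le\frac14$. In this case let $[p]=\max_{W(C)}|p|$.

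In all three cases we have shown that
$$\nu_t(P(C)r)\lesssim\frac{[p]}{|p(-t)|}\,P(-t)\,\nu_t(r). \tag{7}$$
Taking $t=0$ and $p=1$ gives $\nu_0(P(C)r)\lesssim\nu_0(r)$. Since $\nu_t\le\nu_0\le(1+t/\alpha)\nu_t$, the bound by $t/\alpha$ follows for $t\ge\alpha$.

For the other bound, take a polynomial attaining $\psi_k(C)$, or $E_k(C)$ in case (c), and let $p$ be its modification from Lemma 3.3. In cases (a) and (b), apply that lemma to $C$. In case (c), apply it to the $1\times1$ matrices $z\in W(C)$, including one with $\operatorname{Re}z=\alpha(C)$. In every case $|p(-t)|\gtrsim(1-\Psi)t/\alpha$.

Moreover $[p]\lesssim\Lambda\Psi$. In case (a) this is Lemma 3.2, since $\kappa(C_t)\lesssim\kappa$. In case (b), $p(B)$ commutes with $S(B)+tI$. In case (c) it is immediate. Substitution in (7) completes the proof. □

THEOREM 3.6. *Assume (H), and let $(\Psi,\Lambda)$ be as in (a), (b) or (c). There are $K,c>0$, depending only on $\theta$ and $\omega$, with the following property. For every initial guess and every admissible choice of the $z_j$, Algorithm 2.1 does not break down, and*
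$$\|r^{(m)}\|\le K\kappa\,\exp\Bigl(-\frac{c\,(1-\Psi)\,m}{\Lambda}\Bigr)\|r^{(0)}\|\qquad(m\ge1). \tag{8}$$
*If $\omega=1$, then also*
$$\|r^{(m)}\|\le K\kappa\,\Psi^{cm/\Lambda}\,\|r^{(0)}\|\qquad(m\ge1). \tag{9}$$

*Proof.* Let $K_0$ be the constant in Lemma 3.5, enlarged so that $K_0\ge(\alpha/s)\sec\theta>1$. It still depends only on $\theta$ and $\omega$. Set
$$t=\frac{6K_0\Lambda\alpha}{1-\Psi},\qquad\tau=\frac{K_0t}{\alpha},\qquad a=\frac{\omega}{8\tau}=\frac{\omega(1-\Psi)}{48K_0^2\Lambda},\qquad\Phi(r)=\nu(r)\,\nu_t(r)^a.$$
None of these depends on the cycle.

In a given cycle put $\xi=s\sigma$, so that $t\sigma\sec\theta\le\tau\xi$. By (1), (6) and Lemmas 3.4 and 3.5,
$$\frac{\nu(r^+)}{\nu(r)}\le1-\omega+\omega e^{-\xi/2},\qquad\frac{\nu_t(r^+)}{\nu_t(r)}\le1-\omega+\omega\min\Bigl\{\frac\Psi6e^{\tau\xi},\,\tau\Bigr\}. \tag{10}$$

If $\tau\xi\le1$, the first ratio is at most $1$ and the second is at most $1-\omega/2$. Thus $\Phi(r^+)\le e^{-a\omega/2}\Phi(r)$.

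If $\tau\xi>1$, put $\xi'=\min\{\xi,1\}\ge1/\tau$. The first ratio is at most $e^{-\omega\xi'/4}$, because $1-e^{-\xi/2}\ge\xi'/4$. The second is at most $\min\{e^{\tau\xi},\tau\}\le e^{\tau\xi'}$. Thus
$$\Phi(r^+)\le e^{-\omega\xi'/8}\Phi(r)\le e^{-a}\Phi(r).$$

So every cycle multiplies $\Phi$ by at most $e^{-a\omega/2}$. Both $\nu$ and $\nu_t$ have the form $\|Yr\|$ with $\kappa(Y)\lesssim\kappa$. Hence
$$\frac{\|r^{(m)}\|}{\|r^{(0)}\|}\lesssim\kappa\Bigl(\frac{\Phi(r^{(m)})}{\Phi(r^{(0)})}\Bigr)^{1/(1+a)}.$$
Since $a\le1$, this proves (8).

If $\omega=1$, then (10) gives directly
$$\Phi(r^+)/\Phi(r)\le e^{-\xi/2}(\Psi/6)^ae^{\xi/8}\le(\Psi/6)^a.$$
The inequality $\Psi\log(1/\Psi)\le1-\Psi$ implies $(\Psi/6)^{1-\Psi}\le\Psi$, and (9) follows. □

The theorem also applies to matrix functions. Let $f(z)=\int_0^\infty(z+t)^{-1}d\mu(t)$, where $\mu$ is a positive measure with $f(1)<\infty$. The restarted Arnoldi approximation $f_m$ to $f(B)b$ is the $\mu$-integral of the $m$-th FOM(k) iterates for $(B+tI)x=b$, started from zero [4].

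COROLLARY 3.7. *Let $B$ be real and $\theta$-sectorial with $\theta<\pi/4$, and let $\Lambda$ be as in (a). With $K,c>0$ depending only on $\theta$,*
$$\|f(B)b-f_m\|\le K\kappa\,f(\alpha)\,\psi_k(B)^{cm/\Lambda}\,\|b\|\qquad(m\ge1).$$

*Proof.* For $t\ge0$, the matrix $B+tI$ is $\theta$-sectorial and $\kappa(B+tI)\le\kappa\sec^2\theta$. Lemma 3.3 gives $\psi_k(B+tI)\le\psi_k(B)$. Apply (9) to $B+tI$, multiply by $\|(B+tI)^{-1}\|\le(\alpha+t)^{-1}$, and integrate. □

## 4. Extremal examples

We now show that the loss in case (a) occurs, already for $\omega=1$ and $\varepsilon=0$. The construction starts from a Toeplitz matrix scaled by a geometric diagonal, an idea that goes back to McIntosh [11]. This gives a sectorial matrix whose spectral weights nearly cancel. We then split each eigenvalue into a close pair, in such a way that FOM(k) is governed by the sum of the weights and GMRES(k) by the sum of their moduli.

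Fix $0<\theta<\pi/2$. Let $N$ be large, and put
$$\gamma=\frac2\pi\Bigl(\theta-\frac1N\Bigr),\qquad\chi(z)=\Bigl(\frac{1+z}{1-z}\Bigr)^\gamma.$$
Implied constants in this section are independent of $N$. Note that $N^\gamma\asymp N^{2\theta/\pi}$.

Let $J$ be the $N\times N$ matrix with ones on the superdiagonal and zeros elsewhere. We have $\chi(-z)=1/\chi(z)$. Since $\chi(z)=\exp(2\gamma\sum_{j\text{ odd}}z^j/j)$, its Taylor coefficients are nonnegative and at most those of $(1+z)/(1-z)$. Hence
$$\|\chi(\pm J)\|\le2N,\qquad\|\chi(\pm J/2)\|\le3,\qquad\|\chi(\pm J/4)\|\le5/3. \tag{11}$$

LEMMA 4.1. *For large $N$, the matrix $T=\chi(J)\chi(-J/4)$ is $(\theta-1/N)$-sectorial. Moreover, there is $g\in\mathbb R^N$ for which the numbers $w_j=(\chi(J)^Tg)_j\,(\chi(-J/4)g)_j$ satisfy*
$$0<\sum_jw_j\lesssim N^{-\gamma}\sum_j|w_j|.$$

*Proof.* Put $\tau(z)=\chi(z)/\chi(z/4)$ and $\phi(z)=\chi(z)\chi(z/4)$. As $\gamma<1$, the functions $\chi,\tau,\phi$ and their reciprocals belong to the Hardy space $H^1$. For such a function $f$,
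$$v^*f(J)v=\frac1{2\pi}\int_{-\pi}^{\pi}f(e^{i\xi})\Bigl|\sum_jv_je^{-ij\xi}\Bigr|^2d\xi. \tag{12}$$
The arguments of $\chi(z)$ and $\chi(z/4)$ have the same sign, and their moduli are at most $\gamma\pi/2$. So $|\arg\tau|\le\gamma\pi/2$, and (12) proves the assertion about $T=\tau(J)$.

Let $\mathbf 1$ be the vector of ones. For $v=\mathbf 1$, the kernel in (12) is at most $\min\{N^2,\pi^2/\xi^2\}$, and it is $\gtrsim N^2$ for $|\xi|\le1/N$. On the unit circle, $|\chi|$, $|\tau|$ and $|\phi|$ are all comparable to $|\cot(\xi/2)|^\gamma$, and $\operatorname{Re}\chi\ge|\chi|\cos\theta$. Integration gives
$$\mathbf 1^T\tau(\pm J)\mathbf 1\lesssim N^{1\pm\gamma},\qquad|\mathbf 1^T\phi(-J)\mathbf 1|\lesssim N^{1-\gamma},\qquad\mathbf 1^T\chi(J)\mathbf 1\gtrsim N^{1+\gamma}.$$
Nonnegativity of the Taylor coefficients also gives $\mathbf 1^T\phi(J)\mathbf 1\ge\mathbf 1^T\chi(J)\mathbf 1$.

Let $\Omega=\operatorname{diag}((-1)^j)$, so that $\Omega J\Omega=-J$. For any real $g$,
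$$\sum_jw_j=\|g\|_T^2,\qquad\sum_j(-1)^jw_j=g^T\phi(J)\Omega g.$$
The vectors $g_\pm=\Omega\mathbf 1\pm N^{-\gamma}\mathbf 1$ satisfy $\|g_\pm\|_T^2\lesssim N^{1-\gamma}$, by the triangle inequality. On the other hand,
$$g_+^T\phi(J)\Omega g_+-g_-^T\phi(J)\Omega g_-=2N^{-\gamma}\,\mathbf 1^T\bigl(\phi(J)+\phi(-J)\bigr)\mathbf 1\gtrsim N.$$
So $\sum_j|w_j|\gtrsim N$ for at least one of $g_+$ and $g_-$. □

THEOREM 4.2. *Fix $0<\theta<\pi/2$ and $0<\psi<1$. There is $K=K(\theta,\psi)$ such that, for every sufficiently large $N$ and $k=2N$, there is a real $\theta$-sectorial matrix $B$ of order $4N+1$ with*
$$\kappa(B)\le9\cdot16^N,\qquad\psi_k(B)\le\psi,$$
*and there is an initial residual $r^{(0)}\neq0$ for which FOM(k) gives*
$$\|r^{(m)}\|=\rho^m\|r^{(0)}\|\quad\text{for all }m,\qquad\rho\ge1-KN^{-2\theta/\pi}.$$

*Proof.* Scale the vector $g$ of Lemma 4.1 so that $\sum_j|w_j|=5/\psi$. Choose $\mu_j\in\{w_j+N^{-2},\,w_j+3N^{-2}\}$ with $|\mu_j|\ge N^{-2}$. Then
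$$0<\sum_j\mu_j\lesssim N^{-\gamma},\qquad\sum_j|\mu_j|=5/\psi+O(1/N). \tag{13}$$

*The eigenvalues.* Put $\lambda_0=16^{-N}$ and $\lambda_j=4^{-j}$ for $1\le j\le N$. For these $j$, define
$$q_j=\prod_{1\le i\le N,\ i\ne j}\Bigl(1-\frac{\lambda_j}{\lambda_i}\Bigr)^{-2},\qquad\eta_j=\frac{\lambda_0q_j}{2\lambda_j\mu_j},\qquad\lambda_j^\pm=\lambda_j(1\pm\eta_j).$$
Since $q_j\le\prod_{l\ge1}(1-4^{-l})^{-2}\le9/4$, we have $0<|\eta_j|\le2N^24^{-N}$. The $2N+1$ nodes $\lambda_0,\lambda_j^\pm$ are therefore positive and distinct.

Lagrange interpolation at these nodes gives numbers $\ell_0,\ell_j^\pm$ with
$$p(0)=\ell_0\,p(\lambda_0)+\sum_j\bigl(\ell_j^+p(\lambda_j^+)-\ell_j^-p(\lambda_j^-)\bigr)\qquad(\deg p\le2N). \tag{14}$$
The full coefficient of a node $\lambda$ is $\prod_{\lambda'\ne\lambda}(1-\lambda/\lambda')^{-1}$. For $\lambda=\lambda_j^\pm$, the node $\lambda_0$ contributes $-\lambda_0/\lambda_j$, the node $\lambda_j^\mp$ contributes $\mp1/(2\eta_j)$, and the other nodes together contribute $q_j$. Each of these holds up to a factor $1+O(N^34^{-N})$. For $\lambda=\lambda_0$, every factor is $1+O(4^{-N})$. Hence
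$$\ell_0=1+O(2^{-N}),\qquad\ell_j^\pm=\mu_j\bigl(1+O(2^{-N})\bigr). \tag{15}$$

*The matrix.* Let $D=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$, $D_\pm=\operatorname{diag}(\lambda_j^\pm)$ and $X=\chi(J/2)$. Put
$$B_\pm=XD_\pm X^{-1},\qquad B=[\lambda_0]\oplus B_+\oplus D_+\oplus B_-\oplus D_-.$$
By (11), $\kappa(X)\le9$, and so $\kappa(B)\le9\cdot16^N$ for large $N$.

Since $D^{1/2}JD^{-1/2}=2J$, every diagonal matrix $Y$ satisfies
$$D^{1/2}XYX^{-1}D^{1/2}=\chi(J)\,DY\,\chi(-J/4). \tag{16}$$
In particular, $\|D^{1/2}B_\pm^{-1}D^{1/2}-T\|\lesssim N^34^{-N}$. The matrix $T$ is $(\theta-1/N)$-sectorial, and $\alpha(T)\gtrsim1/N$ by (4) and (11). Thus $B_\pm$, and hence $B$, are $\theta$-sectorial for large $N$.

*The ideal GMRES value.* Let $p$ have degree at most $2N$ and satisfy
$$p(\lambda_0)=9h,\qquad p(\lambda_j^\pm)=\pm h\operatorname{sign}\mu_j,\qquad\frac1h=9\ell_0+\sum_j\bigl(|\ell_j^+|+|\ell_j^-|\bigr).$$
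Then $p(0)=1$ by (14), and $\|p(B)\|\le9h$. By (13) and (15), $1/h\to9+10/\psi$. So $\psi_k(B)\le\psi$ for large $N$.

*The FOM iteration.* Because $\mu_j-w_j\ge N^{-2}$, (15) shows that $\lambda_j^\pm\ell_j^\pm-\lambda_jw_j>0$ for large $N$. Let $d_j^\pm$ be the square roots of these numbers, and set
$$r=\bigl(\sqrt{\lambda_0\ell_0},\ D^{1/2}g,\ d^+,\ D^{1/2}g,\ d^-\bigr),\qquad\Gamma=[1]\oplus I\oplus I\oplus(-I)\oplus(-I).$$
For a polynomial $f$ of degree less than $2N$, (16) gives
$$(\Gamma r)^Tf(B)r=\ell_0\lambda_0f(\lambda_0)+\sum_j\bigl(\ell_j^+\lambda_j^+f(\lambda_j^+)-\ell_j^-\lambda_j^-f(\lambda_j^-)\bigr).$$
This vanishes by (14), applied to $zf(z)$. Thus $\Gamma r$ is orthogonal to $\langle r,Br,\dots,B^{k-1}r\rangle$.

Define $\rho$ by
$$1/\rho=\ell_0+\sum_j(\ell_j^++\ell_j^-).$$
Let $P$ be the polynomial of degree at most $2N$ that equals $\rho$ at $\lambda_0$ and the $\lambda_j^+$, and $-\rho$ at the $\lambda_j^-$. Then $P(0)=1$ by (14), and $P(B)=\rho\Gamma$. So $P(B)r=\rho\Gamma r$ satisfies the Galerkin condition and is the FOM residual.

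The orthogonal matrix $\Gamma$ commutes with $B$. Starting from $r^{(0)}=r$, we therefore get $r^{(m)}=(\rho\Gamma)^mr$ for every $m$. Finally, $1/\rho=1+O(N^{-\gamma})$ by (13) and (15). □

Let $\rho_k(B)=\sup_{r^{(0)}}\limsup_m\|r^{(m)}\|^{1/m}$ be the worst asymptotic factor per cycle of FOM(k). Let $R(\theta,\kappa)$ be the infimum of the numbers $R>0$ such that
$$\rho_k(B)^R\le\psi_k(B)$$
for all $k$ and all real $\theta$-sectorial $B$, of any order, with $\kappa(B)\le\kappa$. This is the worst-case number of FOM(k) cycles needed, asymptotically, to match the guaranteed progress of one GMRES(k) cycle.

COROLLARY 4.3. *For each fixed $0<\theta<\pi/4$,*
$$R(\theta,\kappa)\asymp(\log\kappa)^{2\theta/\pi}\qquad\text{as }\kappa\to\infty.$$

*Proof.* The upper bound is (9). For the lower bound, use Theorem 4.2 with $\psi=1/2$ and the largest $N$ such that $9\cdot16^N\le\kappa$. □

Two small examples, both with $k=1$, explain the restrictions in (H).

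EXAMPLE 4.4. Let $B$ be the plane rotation through $\theta$, and let $\varepsilon=0$. Each cycle multiplies $\|r\|^2$ by $1-2\omega+\omega^2\sec^2\theta$. So convergence fails when $\omega\ge2\cos^2\theta$.

EXAMPLE 4.5. Let $B=\operatorname{diag}(1,\kappa)$ and $v_1=(\sqrt\kappa,1)^T/\sqrt{\kappa+1}$. The distance from $v_1$ to the line orthogonal to $Bv_1$ is $2\sqrt\kappa/(\kappa+1)$. An inner residual of this size can make $h_{11}=0$. So the order $\kappa^{-1/2}$ of the tolerance cannot be increased.

## 5. Concluding Remarks

For real matrices with sector angle $0<\theta<\pi/4$, the worst asymptotic cost of using FOM(k), measured against the ideal GMRES(k) bound, is of order exactly $(\log\kappa)^{2\theta/\pi}$. For normal matrices it is bounded in terms of $\theta$ alone. Under (H), the general upper bound persists with variable preconditioners, which gives a precise form to the conclusion that Yun drew from experiments. Under-relaxation extends (8) to every real $B$ with positive definite symmetric part.

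The upper bounds compare FOM(k) with a guarantee for GMRES(k), and a particular GMRES(k) run may be faster than its guarantee. The lower bound is proved only for $\omega=1$. It uses very close eigenvalues and restart lengths of order $\log\kappa$, so it describes exact arithmetic rather than typical computations. We have not optimized the constants or the factor $\sqrt k$ in (H), and for $M=A$ the tolerances in [6, 18] are more generous.
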